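\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\title{Worst-Case Optimal Metering of Dynamic Equilibria in Deteriorating Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Metering Dynamic Equilibria in Deteriorating Networks}
\institute{}
\maketitle

\begin{abstract}
An authority that organizes an evacuation can tell people when to leave, but hardly which road to take. We determine the resulting loss in the flow over time model with one sink and with capacities and speed limits that never increase, as in a flood. One rule suffices: at time $\theta$, let particles depart as long as they still arrive by time $\eu\cdot\theta$, where $\eu$ is Euler's number. We show that dynamic equilibria under this rule exist. With one source, each of them delivers by every deadline $D$ at least as much flow as the best central plan that starts at time $D/\eu$. In the worst case, no time-dependent reduction of capacities, speed limits and inflow gets by with a shorter head start. With several sources the rule delivers at least half of that amount.

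In a static network with one source and constant inflow, throttling the inflow thus turns the equilibrium into an $\eu/(\eu-1)$-approximate earliest arrival flow. This factor was known for the makespan of one demand fixed in advance. If instead the inflow varies between positive bounds, the worst-case factor for the best equilibrium under the best time-dependent reductions is exactly $2$.
\end{abstract}

\section{Introduction}

When a river leaves its banks, the roads of the region get worse by the hour. Lanes are lost, driving becomes slower, and in the end the low-lying connections fail. Network flow theory tells us how many people a perfect plan could bring to safety under such conditions. But such a plan prescribes a route for every vehicle, including detours that keep bottlenecks free for others, and a driver with a navigation system has no reason to follow it. What an authority can realistically do is more modest. It can call on people to leave in stages, put traffic lights on the ramps, close lanes and lower speed limits. The drivers then take whichever route is fastest for them.

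How close to the perfect plan can one get with these instruments, and which of them are needed? Both questions can be posed in the time-varying networks of Pham and Sering~\cite{PS}, which describe the flood and the countermeasures in the same terms. We answer them, in the worst case, for networks with one source and one sink whose roads never improve. Only a gate at the source is needed. It can be operated from the predicted arrival time alone, without reference to the deadline or to the number of evacuees.

\subsection{Related Work}

Flows over time go back to Ford and Fulkerson~\cite{FF}. Gale~\cite{Gale} showed that a single \emph{earliest arrival flow} is optimal for all deadlines at once, and Baumann and Skutella~\cite{BS} computed such flows for several sources with given supplies. Koch and Skutella~\cite{KS} studied selfish route choice with the queues of Vickrey~\cite{Vickrey}. The resulting \emph{Nash flows over time} exist~\cite{CCL}, and for constant inflow their arrival times are unique~\cite{OSV}. Pham and Sering~\cite{PS} extended the structure theory and the existence result to time-dependent capacities and speed limits, with floods as one motivation. They proposed to study earliest arrival flows in their model, and asked whether the efficiency bound of~\cite{CCO} carries over.

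The closest earlier results concern static networks with one source, a constant inflow rate and a demand $M$ that is known in advance. Bhaskar, Fleischer and Anshelevich~\cite{BFA} reduce all capacities to the values used by a quickest flow for $M$. This brings the makespan of the equilibrium within a factor $\eu/(\eu-1)$ of the optimum, and the sum of the arrival times within $2\eu/(\eu-1)$. Correa, Cristi and Oosterwijk~\cite{CCO} obtain the same makespan bound by reducing only the inflow rate, again to a constant that depends on $M$. They also derive the bound without any control from a monotonicity conjecture, which Chen et al.~\cite{CDW} verified for a class of series-parallel networks. We do not use this conjecture. Other instruments that have been studied include tolls~\cite{GHS} and capacity increases~\cite{DPRS}.

We build on three ideas from this literature. The logarithmic estimate for the queue volume in Lemma~\ref{lem:queue} extends an argument of~\cite{CCO} for static networks with one source. The network in Theorem~\ref{thm:lower} is a version of the known tight example for $\eu/(\eu-1)$; see~\cite{KS,BFA,CCO}. Finally, travel times that grow at a prescribed linear rate are familiar from departure time choice~\cite{Vickrey,FOV}. There they result from the preferences of the drivers, whereas we impose them as a control.

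\subsection{Overview and Contribution}

Section~\ref{sec:dynamics} describes the model. We call a network \emph{deteriorating} if no capacity and no speed limit ever increases. In Section~\ref{sec:nash} we define \emph{$c$-metered} Nash flows over time, in which a particle admitted at time $\theta$ arrives at time $c\theta$.

Section~\ref{sec:bound} contains the main result. Let $\Phi(D)$ be the amount that such a flow delivers by time $D$, and let $\OPT(\theta_0,D)$ be the most that a central plan starting at time $\theta_0$ can deliver. In a deteriorating network with one source, every $\eu$-metered Nash flow over time satisfies
\[
\Phi(D)\ \geq\ \OPT(D/\eu,\,D)\qquad\text{for all } D\geq 0 .
\]
Hence selfish routing is fully compensated by a head start of $1/(\eu-1)\approx 58\%$ of the time available to the plan. For several sources we lose a further factor of at most $2$ in the amount. In the static setting of~\cite{BFA,CCO} we obtain the factor $\eu/(\eu-1)$ for every particle and every demand simultaneously. This halves the bound of~\cite{BFA} for the sum of the arrival times, at the price of a time-dependent control.

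In Section~\ref{sec:construction} we prove that metered Nash flows over time exist. Section~\ref{sec:lower} shows that the head start cannot be shortened in the worst case, even if the deadline is known and the inflow and all capacities and speed limits may be reduced as functions of time. It also shows that no such control bounds the makespan ratio in deteriorating networks, which is why we measure head starts. Section~\ref{sec:beyond} treats networks that may improve, where the head start has to be measured on a suitable clock, and static networks with time-varying inflow, where the tight factor for the best controlled equilibrium is $2$. We end with open problems in Section~\ref{sec:conclusion}.

\section{Flow Dynamics}\label{sec:dynamics}

We use the model of~\cite{PS}, but allow several sources and arcs of transit time zero. Let $G=(V,E)$ be a finite directed graph with a sink $t$ that has no outgoing arcs and can be reached from every node. A measurable function $[0,\infty)\to(0,\infty)$ is called \emph{regular} if it is bounded above and away from zero on bounded intervals and has an infinite integral.

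\subsubsection{Networks.}
Every arc $e$ has length $1$, a regular capacity $\nu_e$ and a regular speed limit $\lambda_e$. We write $N_e(\theta):=\int_0^\theta\nu_e(\xi)\diff\xi$. A particle that enters $e$ at time $\theta$ reaches the queue at the head of $e$ at the time $A_e(\theta)=\theta+\tau_e(\theta)$ determined by $\int_\theta^{A_e(\theta)}\lambda_e(\xi)\diff\xi=1$. The function $A_e$ is increasing and locally bi-Lipschitz. Almost everywhere its derivative is the \emph{speed ratio}
\[
\gamma_e(\theta)=\lambda_e(\theta)/\lambda_e(A_e(\theta));
\]
see~\cite[Lemma~1]{PS}. We also allow $\lambda_e\equiv\infty$, meaning $\tau_e\equiv0$ and $\gamma_e\equiv1$, provided that these arcs form no directed cycle.

The network is \emph{static} if all $\nu_e$ and $\lambda_e$ are constant, and \emph{deteriorating} if they are all non-increasing. In the latter case $\gamma_e\geq1$. A flooded road is represented by a capacity that drops to a tiny value.

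Every node $v\neq t$ has a \emph{population} $b_v\in[0,\infty]$, which is ready to leave at time $0$. The nodes with $b_v>0$ are the \emph{sources}. To model a network inflow rate at $v$, we move the population to a new node and join it to $v$ by an arc of transit time zero whose capacity is that rate.

\subsubsection{Flows over time.}
A \emph{flow over time} consists of non-negative, measurable and locally bounded inflow rates $f_e^+$, outflow rates $f_e^-$ and \emph{admission rates} $r_v$. Their integrals from time $0$ are denoted by $F_e^+$, $F_e^-$ and $R_v$. For all $v\neq t$ we require $R_v\leq b_v$ and, almost everywhere,
\[
\sum_{e\in\delta_v^+}f_e^+-\sum_{e\in\delta_v^-}f_e^-=r_v .
\]
A particle that enters $e$ at time $\theta$ finds a queue of size $z_e(\theta):=F_e^+(\theta)-F_e^-(A_e(\theta))$. The flow is \emph{feasible} if $z_e\geq0$, $f_e^-\leq\nu_e$ and
\begin{equation}\label{eq:feasible}
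f_e^-(A_e(\theta))=\nu_e(A_e(\theta))\qquad\text{for almost all $\theta$ with } z_e(\theta)>0 .
\end{equation}
Since $z_e'=0$ almost everywhere on $\{z_e=0\}$, this is the outflow rule of~\cite{PS}. The \emph{exit time} $T_e(\theta)\geq A_e(\theta)$ is defined by
\begin{equation}\label{eq:exit}
N_e(T_e(\theta))=N_e(A_e(\theta))+z_e(\theta).
\end{equation}
The right-hand side equals $F_e^+(\theta)+(N_e-F_e^-)(A_e(\theta))$, so $T_e$ is continuous and non-decreasing. The queue cannot run empty between $A_e(\theta)$ and $T_e(\theta)$, and hence $F_e^-(T_e(\theta))=F_e^+(\theta)$; see~\cite[Lemma~2]{PS}. The amount delivered by time $D$ is $\Phi(D):=\sum_{e\in\delta_t^-}F_e^-(D)$.

\subsubsection{Plans.}
A central planner chooses all routes and may let flow wait anywhere. Formally, a \emph{plan starting at time $\theta_0$} consists of non-decreasing, absolutely continuous cumulative flows $G_e^+$, $G_e^-$ and cumulative admissions $S_v\leq b_v$, all vanishing on $[0,\theta_0]$, such that
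\[
G_e^-\circ A_e\leq G_e^+,\qquad (G_e^-)'\leq\nu_e,\qquad
\sum_{e\in\delta_v^+}G_e^+\leq S_v+\sum_{e\in\delta_v^-}G_e^-\quad(v\neq t).
\]
It delivers $\sum_{e\in\delta_t^-}G_e^-(D)$ by time $D$. Let $\OPT(\theta_0,D)$ be the supremum of this amount over all plans starting at $\theta_0$. Plans are bounded by cuts over time in the usual way. For $\ell\in[0,\infty)^V$ put
\[
\cut(\ell):=\sum_{e=uv\in E}\bigl[N_e(\ell_v)-N_e(A_e(\ell_u))\bigr]^+ .
\]

\begin{lemma}\label{lem:cut}
By time $\ell_t$ a plan delivers at most $\cut(\ell)+\sum_{v\neq t}S_v(\ell_v)$.
\end{lemma}
\begin{proof}
Evaluate the inequality of every node $v\neq t$ at time $\ell_v$ and add up. This bounds the delivered amount by $\sum_{e=uv}\bigl(G_e^-(\ell_v)-G_e^+(\ell_u)\bigr)+\sum_vS_v(\ell_v)$. The term of $e$ is at most $G_e^-(\ell_v)-G_e^-(A_e(\ell_u))\leq[N_e(\ell_v)-N_e(A_e(\ell_u))]^+$. \qed
\end{proof}

\section{Metered Nash Flows Over Time}\label{sec:nash}

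Fix a feasible flow over time. Let $a_v(\theta)$ be the earliest time at which a particle that is at $v$ at time $\theta$ can reach the sink, that is, the minimum over all $v$-$t$-paths of the composed exit times. The function $a_v$ is continuous and non-decreasing with $a_v(\theta)\geq\theta$. We have $a_t(\theta)=\theta$ and $a_u=\min_{e=uv}a_v\circ T_e$ for $u\neq t$.

In an equilibrium all particles follow quickest routes. We express this by looking ahead to the sink, since this also makes sense for several sources.

\begin{definition}[Nash flow over time]
A feasible flow over time is a \emph{Nash flow over time} if for all $e=uv\in E$ and almost all $\theta$
\begin{equation}
f_e^+(\theta)>0\ \Rightarrow\ a_u(\theta)=a_v(T_e(\theta)).\tag{N}\label{eq:N}
\end{equation}
\end{definition}

\begin{definition}[Metering]
Let $c>1$. A Nash flow over time is \emph{$c$-metered} if every source $v$ satisfies
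\begin{align}
r_v(\theta)>0\ &\Rightarrow\ a_v(\theta)\leq c\theta&&\text{for almost all }\theta,\tag{M1}\label{eq:M1}\\
R_v(\theta)<b_v\ &\Rightarrow\ a_v(\theta)\geq c\theta&&\text{for all }\theta.\tag{M2}\label{eq:M2}
\end{align}
\end{definition}

Thus the gate is closed if the trip would end after $c\theta$, and nobody is held back if it would end before $c\theta$. Together the two conditions give $a_v(\theta)=c\theta$ for almost all $\theta$ with $r_v(\theta)>0$. Seen from a source, the whole network then behaves like one arc with speed ratio $c$. Metering is a feedback rule, and our guarantee will hold for every equilibrium that obeys it. We therefore need no uniqueness statement.

We sort the particles by their arrival times. The \emph{latest departure time} from $v$ for the deadline $D$ is
\[
\ell_v(D):=\max\{\theta\geq0\mid a_v(\theta)\leq D\},
\]
with $\ell_v(D):=0$ if this set is empty. It is non-decreasing in $D$ but may jump. Note that $\ell_t(D)=D$, that $\ell_v(0)=0$, and that $a_v(\ell_v(D))=D$ whenever $\ell_v(D)>0$. For $e=uv$ and $v\neq t$, respectively, we put
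\[
x_e(D):=F_e^+(\ell_u(D))\qquad\text{and}\qquad y_v(D):=R_v(\ell_v(D)).
\]

To differentiate these functions we use a theorem of Serrin and Varberg~\cite{SV}: if $\ell$ is monotone and $U$ is a null set, then $\ell'=0$ almost everywhere on $\ell^{-1}(U)$. Consequently, a property of almost all times $\theta$ holds at $\theta=\ell(D)$ for almost all $D$ with $\ell'(D)>0$. In particular, $(F\circ\ell)'=f(\ell)\,\ell'$ almost everywhere if $F$ is the integral of a locally bounded function $f$. We use both consequences without further mention.

\begin{lemma}\label{lem:labels}
Every Nash flow over time, in any network, has the following properties.
\begin{enumerate}
\item $\ell_v(D)\leq T_e(\ell_u(D))$ for all $e=uv$ and all $D$.
\item $x_e(D)=F_e^-(\ell_v(D))$ for all $e=uv$. Hence $x(D)$ is a static flow to $t$ with supplies $y_v(D)$, and $\sum_vy_v(D)=\Phi(D)$.
\item The functions $x_e$ and $y_v$ are locally absolutely continuous.
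\item For almost all $D$, every arc $e=uv$ with $x_e'>0$ satisfies $\ell_u'>0$, $\ell_v'>0$, $x_e'=f_e^-(\ell_v)\,\ell_v'$ and $\ell_v=T_e(\ell_u)$.
\end{enumerate}
\end{lemma}

The proof is given in the appendix.

\section{Queues and Head Starts}\label{sec:bound}

The latest departure times for a deadline $D$ define a cut over time. We will see that its capacity is at most the volume
\[
Z(D):=\sum_{e=uv\in E}z_e(\ell_u(D))
\]
of the queues along it. These queues are measured at different times, so a particle can be counted in many of them, and $Z(D)$ may be much larger than $\Phi(D)$. However, a queue only grows by stretching the time gaps between successive particles. The next lemma turns this into a bound. It is the only step that needs deterioration.

\begin{lemma}\label{lem:queue}
For a Nash flow over time in a deteriorating network we have $\cut(\ell(D))\leq Z(D)\leq\int_0^DZ'(\xi)\diff\xi$ for all $D$, and almost everywhere
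\[
Z'\ \leq\sum_{v:\,y_v'>0}y_v'\,\ln\frac1{\ell_v'} .
\]
\end{lemma}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:labels}\,(i) and~\eqref{eq:exit}. For an arc $e=uv$ let
\[
\zeta_e:=z_e\circ\ell_u=x_e-F_e^-\circ A_e\circ\ell_u .
\]
This is a locally absolutely continuous function minus a non-decreasing one, and $\zeta_e(0)=0$. Hence $\zeta_e(D)\leq\int_0^D\zeta_e'(\xi)\diff\xi$, which gives the second inequality.

The rest of the proof holds for almost all $D$. If $x_e'=0$, then $\zeta_e'\leq0$. Suppose that $x_e'>0$, so that $\ell_v=T_e(\ell_u)\geq A_e(\ell_u)$ by Lemma~\ref{lem:labels}\,(iv). We claim that
\[
f_e^-(A_e(\ell_u))\geq f_e^-(\ell_v).
\]
If $\zeta_e=0$, the two arguments coincide. Otherwise~\eqref{eq:feasible} and the monotonicity of $\nu_e$ yield $f_e^-(A_e(\ell_u))=\nu_e(A_e(\ell_u))\geq\nu_e(\ell_v)\geq f_e^-(\ell_v)$. Using also $\gamma_e\geq1$ and $1-\alpha\leq\ln(1/\alpha)$, we obtain
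\begin{align*}
\zeta_e'&=x_e'-f_e^-(A_e(\ell_u))\,\gamma_e(\ell_u)\,\ell_u'\ \leq\ x_e'-f_e^-(\ell_v)\,\ell_u'\\
&=x_e'\Bigl(1-\frac{\ell_u'}{\ell_v'}\Bigr)\ \leq\ x_e'\,(\ln\ell_v'-\ln\ell_u').
\end{align*}
Now sum over all arcs with $x_e'>0$. By flow conservation the coefficient of $\ln\ell_v'$ is $-y_v'$ for $v\neq t$, and $\ln\ell_t'=0$. \qed
\end{proof}

The interior of the network has disappeared from this bound. What remains are the slopes at the sources, and these are fixed by the meter.

\begin{theorem}\label{thm:main}
Consider a $c$-metered Nash flow over time in a deteriorating network. For $D\geq0$ let $B(D)$ be the total population of the sources $v$ with $y_v(D)=b_v$. Then
\[
\OPT(D/c,\,D)\ \leq\ \Phi(D)\ln c+B(D).
\]
In particular, the following holds for all $D\geq0$.
\begin{enumerate}
\item With one source of population $b$ we have $\Phi(D)\geq\min\{b,\ \OPT(D/c,D)/\ln c\}$. For $c=\eu$ this means $\Phi(D)\geq\OPT(D/\eu,D)$.
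\item With any number of sources we have $\Phi(D)\geq\OPT(D/c,D)/(1+\ln c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Almost everywhere $y_v'=r_v(\ell_v)\,\ell_v'$. So for almost all $\xi$ with $y_v'(\xi)>0$ we have $\ell_v'(\xi)>0$, hence $\ell_v(\xi)>0$, and $r_v(\ell_v(\xi))>0$. The meter gives $\xi=a_v(\ell_v(\xi))=c\,\ell_v(\xi)$. It follows that $\ell_v'=1/c$ almost everywhere on $\{y_v'>0\}$. Lemmas~\ref{lem:queue} and~\ref{lem:labels} now yield
\[
\cut(\ell(D))\ \leq\ \ln c\,\sum_v y_v(D)\ =\ \Phi(D)\ln c .
\]
Apply Lemma~\ref{lem:cut} with the labels $\ell(D)$ to a plan starting at time $D/c$. If $\ell_v(D)\leq D/c$, then $S_v(\ell_v(D))=0$. Otherwise $a_v(\ell_v(D))=D<c\,\ell_v(D)$, so~\eqref{eq:M2} shows that $y_v(D)=b_v$. Hence $\sum_vS_v(\ell_v(D))\leq B(D)$, which proves the inequality.

For (i), either $B(D)=0$ or $\Phi(D)=b$, and no plan delivers more than $b$. For (ii), note that $B(D)\leq\sum_vy_v(D)=\Phi(D)$. \qed
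\end{proof}

In a static network a plan can be postponed without loss, so a head start is the same as a delay factor.

\begin{corollary}\label{cor:static}
Consider a static network.
\begin{enumerate}
\item Suppose there is one source with constant inflow rate $r$, modeled by an arc as in Section~\ref{sec:dynamics}. Every $\eu$-metered Nash flow over time is, on the original network, a Nash flow over time with inflow rate at most $r$, and
\[
\Phi\Bigl(\frac{\eu}{\eu-1}\,D\Bigr)\geq\OPT(0,D)\qquad\text{for all } D\geq0.
\]
\item For any number of sources, $K>1$ and $c=K/(K-1)$, every $c$-metered Nash flow over time satisfies $\Phi(KD)\geq(1-1/K)\OPT(0,D)$ for all $D\geq0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $c=K/(K-1)$ we have $\OPT(KD/c,KD)\geq\OPT(0,D)$. Statement~(i) is Theorem~\ref{thm:main}\,(i), where the inflow rate of the original network is the outflow rate of the added arc. Statement~(ii) follows from Theorem~\ref{thm:main}\,(ii) and $1+\ln c\leq c$. \qed
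\end{proof}

In case (i), for every $\phi$ the first $\phi$ units of flow need at most $\eu/(\eu-1)$ times as long as in an earliest arrival flow. The same factor therefore holds for the makespan, for the sum of the arrival times and for every monotone norm of them.

\section{Constructing Metered Nash Flows Over Time}\label{sec:construction}

The admission rates are part of the solution, and labels can jump when a source runs empty. So we do not extend the flow phase by phase as in~\cite{PS}. Instead we let all labels grow continuously along an auxiliary parameter $p\geq0$.

Given labels $\ell$, call an arc $e=uv$ \emph{loaded} if $\ell_v>A_e(\ell_u)$ and \emph{idle} if $\ell_v<A_e(\ell_u)$.

\begin{definition}[Label curve]
A \emph{label curve} consists of non-decreasing, locally Lipschitz functions $\ell_v(p)$, $x_e(p)$ and $y_v(p)$ that vanish at $p=0$ and satisfy:
\begin{itemize}
\item[\textup{(C1)}] $x(p)$ is a static flow to $t$ with supplies $y_v(p)\leq b_v$.
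\item[\textup{(C2)}] For $e=uv$ the function $N_e(\ell_v)-x_e$ is non-decreasing, and it is constant on every interval on which $e$ is loaded. The function $x_e$ is constant on every interval on which $e$ is idle.
\item[\textup{(C3)}] All $\ell_v$ are unbounded, and on every bounded interval there is a constant $K$ with $y_v'\leq K\ell_v'$ almost everywhere.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:curve}
For every label curve there is a Nash flow over time with
\[
F_e^+(\ell_u(p))=x_e(p)=F_e^-(\ell_v(p))\qquad\text{and}\qquad R_v(\ell_v(p))=y_v(p).
\]
It satisfies $a_v(\ell_v(p))\geq\ell_t(p)$ for all $p$, with equality for almost all $p$ with $y_v'(p)>0$.
\end{lemma}

The proof is in the appendix. To find a label curve, we let the sink pull flow out of the network in small steps, in the spirit of push-relabel methods~\cite{GT}.

\begin{theorem}\label{thm:existence}
For every $c>1$, every network as in Section~\ref{sec:dynamics} has a $c$-metered Nash flow over time.
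\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1]$ and start with $\ell=0$, $x=0$ and $y=0$. The \emph{deficit} of $v\neq t$ is
\[
\Delta_v:=\sum_{e\in\delta_v^+}x_e-\sum_{e\in\delta_v^-}x_e-y_v .
\]
Call $v\neq t$ \emph{eligible} if $\Delta_v>0$ and some arc leaving $v$ is loaded. In each step choose an eligible node $v$ of smallest label, or $v=t$ if no node is eligible.
\begin{itemize}
\item If $v\neq t$, $y_v<b_v$ and $\ell_v\geq\ell_t/c$, increase $y_v$ by $\min\{\varepsilon,b_v-y_v\}$.
\item Otherwise increase $x_e$ by $N_e(\ell_v+\varepsilon)-N_e(\ell_v)$ on every loaded arc $e$ entering $v$, and then increase $\ell_v$ by $\varepsilon$.
\end{itemize}
All labels are multiples of $\varepsilon$, and the head of a loaded arc has a larger label than its tail. Hence $\ell_v\leq\ell_t$ holds throughout.

Assign the state after $k$ steps to $p=k\varepsilon$ and interpolate linearly. On a bounded range of $p$ the labels are bounded, so one step changes every variable and every deficit by at most $K\varepsilon$, with $K$ independent of $\varepsilon$. By the Arzel\`a--Ascoli theorem the functions converge locally uniformly along a sequence $\varepsilon\to0$. The limit $(\ell,x,y)$ is non-decreasing and locally Lipschitz. We show that it is a label curve.

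\emph{Condition (C1).} A deficit $\Delta_u$ decreases only when $u$ is chosen, and then it was positive before. It increases only when the head of a loaded arc $uv$ is chosen. In that case $u$ was not eligible, since $\ell_u<\ell_v$, and so $\Delta_u\leq0$ before the step. Therefore $|\Delta_u|\leq K\varepsilon$, and the limit conserves flow.

\emph{Condition (C2).} No step decreases $N_e(\ell_v)-x_e$. A step leaves this quantity unchanged if $e$ is loaded, and it leaves $x_e$ unchanged if $e$ is idle. An arc that is loaded (idle) at $p$ in the limit is loaded (idle) in a fixed neighborhood of $p$ in all late approximations. So these properties pass to the limit.

\emph{Condition (C3).} As long as $y_v<b_v$, the label $\ell_v$ is raised only if $\ell_v<\ell_t/c$, so that $\ell_v\leq\ell_t/c+\varepsilon$. Moreover, $y_v$ grows only if $\ell_v\geq\ell_t/c$. In the limit,
\begin{equation}\label{eq:limitmeter}
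y_v<b_v\ \Rightarrow\ \ell_v\leq\ell_t/c,\qquad\text{and $y_v$ is locally constant where } \ell_v<\ell_t/c .
\end{equation}
Thus $\ell_t=c\,\ell_v$ on $\{y_v'>0\}$, and $\ell_t'=c\,\ell_v'$ almost everywhere on this set. By (C1) and (C2) we have $y_v'\leq\sum_{e\in\delta_t^-}x_e'\leq\sum_{e\in\delta_t^-}\nu_e(\ell_t)\,\ell_t'$, which gives the required bound on $y_v'$.

All but at most $|V|$ steps increase $\sum_v\ell_v+\sum_vy_v$ by exactly $\varepsilon$, so in the limit this sum equals $p$. Since $\ell_v\leq\ell_t$ and $\sum_vy_v\leq\sum_{e\in\delta_t^-}N_e(\ell_t)$, the label $\ell_t$ is unbounded. If some label were bounded, there would be an arc $e=uv$ with $\ell_u$ bounded and $\ell_v$ unbounded. This arc would eventually stay loaded, so $x_e$ would be unbounded. But the flow into $u$ is bounded by (C2), and $y_u$ is eventually constant by~\eqref{eq:limitmeter}. This contradicts (C1).

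Now take the Nash flow over time from Lemma~\ref{lem:curve}. For almost all $p$ with $y_v'(p)>0$ we have $a_v(\ell_v)=\ell_t=c\,\ell_v$. Since $\ell_v$ maps the measure $\mathrm{d}y_v$ to $\mathrm{d}R_v$, this gives~\eqref{eq:M1}. If $R_v(\theta)<b_v$, choose $p$ with $\ell_v(p)=\theta$. Then~\eqref{eq:limitmeter} gives $a_v(\theta)\geq\ell_t(p)\geq c\theta$, which is~\eqref{eq:M2}. \qed
\end{proof}

\subsubsection{Example.}
Let a source of infinite population be joined to $t$ by a valley road with transit time $0$ and non-increasing capacity $\nu$, and by a hill road with transit time $1$ and capacity $m$. Send flow into the valley road at rate $c\,\nu(c\theta)$. Its exit time is then exactly $c\theta$. From time $1/(c-1)$ on the hill road is competitive, and it receives flow at rate $cm$, which keeps its exit time at $c\theta$ as well. This flow is $c$-metered. Note that the gate reacts to a capacity drop at time $D$ already at time $D/c$.

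\section{Lower Bounds}\label{sec:lower}

We now give the authority much more power. A \emph{restriction} of a network is any network as in Section~\ref{sec:dynamics} that arises by deleting arcs or nodes and by lowering capacities and speed limits pointwise in time. A \emph{controlled equilibrium} is a Nash flow over time in some restriction, with arbitrary admission rates. The authority may tailor all of this to the deadline and may even select the equilibrium. The optimum always refers to the unrestricted network.

\begin{theorem}\label{thm:lower}
For all $c>1$ and $\varepsilon>0$ there is a static acyclic network with one source and constant inflow rate in which $\OPT(1,c)\geq\ln c-\varepsilon$, while every controlled equilibrium has $\Phi(c)\leq1$.
\end{theorem}
\begin{proof}
Let $k$ be large and $q:=c^{1/k}$. The nodes are the source $v_{-1}$, of infinite population, and $v_0,\dots,v_k=t$. For $0\leq i\leq k$ there is an arc $e_i=v_{i-1}v_i$ with capacity $q^{-i}$ and transit time $0$. The arc $e_0$ represents the inflow rate $1$. For $0\leq i<k$ there is a \emph{bypass} $\hat e_i=v_it$ with capacity $q^{-i}-q^{-i-1}$ and transit time $\tau_i:=c-q^i$.

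A plan can saturate bypass $\hat e_i$ with flow that departs during $[1,q^i]$, and saturate $e_k$ during $[1,c]$. The rate on $e_j$ is then at most $q^{-j}$. Hence
\[
\OPT(1,c)\geq\sum_{i=0}^{k-1}(q^{-i}-q^{-i-1})(q^i-1)+\frac{c-1}{c}=k\,(1-c^{-1/k}),
\]
which tends to $\ln c$ as $k\to\infty$.

Consider a controlled equilibrium and apply Lemma~\ref{lem:labels} in the restricted network. If no bypass delivers flow by time $c$, then $\Phi(c)\leq c\,q^{-k}=1$. Otherwise let $i$ be the smallest index with $x_{\hat e_i}(c)>0$, and let $D^*\leq c$ be the first time at which $x_{\hat e_i}$ reaches this value. By the choice of $i$, for all $D\leq c$,
\[
\Phi(D)=x_{e_i}(D)=F_{e_i}^-(\ell_{v_i}(D))\leq q^{-i}\,\ell_{v_i}(D).
\]
Every left neighborhood of $D^*$ contains a set of positive measure on which $x_{\hat e_i}'>0$. A restriction does not shorten transit times, so Lemma~\ref{lem:labels}\,(iv) gives $\ell_{v_i}(D)\leq D-\tau_i$ for almost all of these $D$. As $\Phi$ is continuous, $\Phi(D^*)\leq q^{-i}(D^*-\tau_i)$.

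Between $D^*$ and $c$ only $\hat e_{i+1},\dots,\hat e_{k-1}$ and $e_k$ deliver flow. Their total capacity is $q^{-i-1}$. Therefore
\[
\Phi(c)\leq q^{-i}(D^*-\tau_i)+q^{-i-1}(c-D^*)\leq q^{-i}(c-\tau_i)=1 ,
\]
as claimed. \qed
\end{proof}

So the factor $\ln c$ in Theorem~\ref{thm:main}\,(i) is optimal for every $c$. In particular, for $c>\eu$ no control guarantees $\Phi(D)\geq\OPT(D/c,D)$. Since the plan above can be shifted to start at time $0$, the factor $\eu/(\eu-1)$ in Corollary~\ref{cor:static} is optimal as well.

\begin{corollary}\label{cor:makespan}
In deteriorating networks with one source, the makespan of the best controlled equilibrium can exceed the optimal makespan by an arbitrarily large factor.
\end{corollary}
\begin{proof}
Take $c>\eu$ and $k$ with $b:=k(1-c^{-1/k})>1$, and give the source the population $b$. Multiply all capacities by a small $\eta>0$ from time $c$ on. A plan starting at time $0$ finishes by time $c-1$. The new network is a restriction of the static one, so every controlled equilibrium has $\Phi(c)\leq1$. Afterwards the sink receives flow at rate at most $\eta$, so the makespan is at least $(b-1)/\eta$. \qed
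\end{proof}

For deteriorating networks with one source, this answers the question in~\cite{PS} about the bound of~\cite{CCO}. As a makespan ratio it fails under every control. As a head start it holds with the same constant.

\section{Beyond Deteriorating Networks}\label{sec:beyond}

\subsubsection{Changing the clock.}
Unlike the class of static networks, the class of time-varying networks is closed under reparametrizations of time. Let $h$ be a regular function and $H(\theta):=\int_0^\theta h(\xi)\diff\xi$. Call a network \emph{$h$-deteriorating} if all $\nu_e/h$ and $\lambda_e/h$ are non-increasing.

Every network whose data are right-continuous step functions, with finitely many steps in bounded intervals, is $h$-deteriorating for some $h$. Start with $h=1$, and whenever some capacities or speed limits rise, multiply $h$ by the largest factor of increase.

\begin{corollary}\label{cor:clock}
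In $h$-deteriorating networks, Theorems~\ref{thm:main} and~\ref{thm:existence} hold with $H^{-1}(cH(\theta))$ in place of $c\theta$ in the meter and with $H^{-1}(H(D)/c)$ in place of the starting time $D/c$. For every regular $h$ and every $D>0$, no controlled equilibrium improves on the single-source factor $\ln c$ in the worst case over this class.
\end{corollary}
\begin{proof}
Use $H(\theta)$ as the time variable. This divides all rates, capacities and speed limits by $h$, preserves all cumulative amounts, and conjugates $A_e$, $T_e$ and $a_v$ by $H$. It is therefore a bijection between $h$-deteriorating and deteriorating networks that preserves plans, restrictions and Nash flows over time. For the last claim, scale the transit times in Theorem~\ref{thm:lower} so that the deadline becomes $H(D)$, and transform back. \qed
\end{proof}

\subsubsection{Time-varying inflow.}
In rush-hour traffic the roads are static, but the travelers appear over time. Consider a static network with one source $s$ of infinite population. Let the travelers appear at a measurable rate $\rho$ that lies between two positive constants, and put $W(\theta):=\int_0^\theta\rho(\xi)\diff\xi$. We now require $S_s\leq W$ of plans and $R_s\leq W$ of controlled equilibria. Let $\OPT_W(D)$ be the most that such a plan, starting at time $0$, can deliver by time $D$.

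We use the output of the primal-dual algorithm of Ford and Fulkerson~\cite{FF}, which is recalled in the appendix.

\begin{lemma}\label{lem:FF}
There are piecewise constant static $s$-$t$-flows $w(p)\leq\nu$ and continuous, piecewise linear potentials $d_v(p)$ with slopes in $\{0,1\}$, for $p\geq0$, such that:
\begin{enumerate}
\item $d(0)=0$, $d_s(p)=0$ and $d_t(p)=p$.
\item For $e=uv$ we have $w_e=\nu_e$ if $d_v-d_u>\tau_e$, and $w_e=0$ if $d_v-d_u<\tau_e$.
\item The value $|w(p)|$ is non-decreasing and is positive unless $w(p)=0$. Moreover, $\cut(d(p))=\Gamma(p):=\int_0^p|w(\xi)|\diff\xi$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:two}
In this setting there is a controlled equilibrium, which leaves all speed limits unchanged, with $\Phi(2D)\geq\OPT_W(D)$ for all $D\geq0$. No smaller factor than $2$ can be guaranteed, even for a single deadline and two parallel arcs.
\end{theorem}
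\begin{proof}
For $0\leq\theta\leq D$ apply Lemma~\ref{lem:cut} with the labels $\theta+d_v(D-\theta)$. This gives $\OPT_W(D)\leq W(\theta)+\Gamma(D-\theta)$. Since $\Gamma$ is convex with $\Gamma(0)=0$, it follows that
\[
\OPT_W(D)\leq Q(D):=\Gamma(D)+\min_{0\leq\theta\leq D}\bigl(W(\theta)-\Gamma(\theta)\bigr).
\]
We have $Q\leq W$. Almost everywhere the derivative of the minimum is non-positive and equals $0$ or $\rho-|w|$, so $\min\{\rho,|w|\}\leq Q'\leq|w|$. Define
\[
\ell_v(p):=p+d_v(p),\qquad x'(p):=Q'(p)\,\frac{w(p)}{|w(p)|},\qquad y_s:=Q,
\]
with $x(0)=0$ and with $x'(p):=0$ if $w(p)=0$. Give the arc $e=uv$ the capacity $x_e'(p)/\ell_v'(p)$ at time $\ell_v(p)$ if it is loaded at $p$, and leave its capacity unchanged otherwise. Since $x_e'\leq\nu_e$ and $1\leq\ell_v'\leq2$, no capacity is raised. Loaded arcs have $w_e=\nu_e$, so the new capacities are bounded away from zero.

In this restriction $(\ell,x,y)$ is a label curve: loaded arcs are saturated by construction, all other arcs satisfy $x_e'\leq\nu_e\ell_v'$, and idle arcs have $w_e=0$. Lemma~\ref{lem:curve} provides a Nash flow over time with $R_s=Q\leq W$ and $\Phi(2D)=Q(D)$.

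For the lower bound let $K\geq1$. Join $s$ to $t$ by a short arc with capacity $1$ and transit time $0$, and by a long arc with capacity $K^2$ and transit time $1$. Let $\rho=K^2+1$ on $[0,1/K)$ and $\rho=1$ afterwards, so that $W(\theta)\leq K+\theta$. For $D_0:=1+1/K$ we have $\OPT_W(D_0)=K+D_0$.

We claim that every controlled equilibrium satisfies $\Phi(D)\leq K+D-1$. If the long arc delivers nothing by time $D$, then even $\Phi(D)\leq D$. Otherwise let $D^*\leq D$ be the first time at which its cumulative outflow reaches its value at $D$. As in the proof of Theorem~\ref{thm:lower}, there are times $D'$ arbitrarily close to $D^*$ with $\ell_s(D')\leq D'-1$, and hence with $\Phi(D')=R_s(\ell_s(D'))\leq K+D'-1$. Between $D^*$ and $D$ flow arrives at rate at most $1$, which proves the claim. So delivering $K+D_0$ units takes time at least $D_0+1$, and $(D_0+1)/D_0\to2$ as $K\to\infty$. \qed
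\end{proof}

In contrast to Theorem~\ref{thm:main}, the upper bound uses capacity reductions inside the network, and it concerns one equilibrium rather than all of them.

\begin{remark}\label{rem:two}
In the last example we can replace $\rho$ by a population $K$ at $s$ and a second source of infinite population, joined to $s$ by an arc with capacity $1$ and transit time $0$. At most $K+\theta$ units pass $s$ by time $\theta$, so the same proof applies. Hence for two sources no control guarantees $\Phi(D)\geq\OPT(D/\eu,D)$, and the term $B(D)$ in Theorem~\ref{thm:main} cannot simply be dropped.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:conclusion}

In a deteriorating network with one source and one sink, a gate that keeps arrival times at $\eu$ times the departure times makes up for selfish route choice with the shortest head start that can be guaranteed. It does so for all deadlines at once, and in the worst case lane closures and speed limits add nothing to it. On a particular instance they may of course still help.

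For several sources with finite populations our guarantee covers only a fraction of the optimum. Is a constant delay factor enough to evacuate everybody from a static network by a controlled equilibrium? By Remark~\ref{rem:two} it would have to be at least $2$. We also do not know whether the factor $2$ in Theorem~\ref{thm:two} can be reached by the gate alone. Finally, the meter relies on the same exact predictions as the drivers. It would be interesting to know what can be achieved from observed travel times only, and what remains true when queues spill back.

\section{Appendix: Technical Proofs}

\begin{proof}[of Lemma~\ref{lem:labels}]
(i) For $\theta>\ell_u(D)$ we have $a_v(T_e(\theta))\geq a_u(\theta)>D$, and hence $T_e(\theta)\geq\ell_v(D)$. Let $\theta$ decrease to $\ell_u(D)$.

\smallskip
(ii) Since $F_e^-\circ T_e=F_e^+$, the map $T_e$ sends the measure $\mathrm{d}F_e^+$ to $\mathrm{d}F_e^-$. By~\eqref{eq:N} we have $a_u=a_v\circ T_e$ almost everywhere with respect to $\mathrm{d}F_e^+$. So the image of $\mathrm{d}F_e^+$ under $a_u$ equals the image of $\mathrm{d}F_e^-$ under $a_v$. Call this measure $\mu_e$. Then
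\[
F_e^+(\ell_u(D))=\mu_e([0,D])=F_e^-(\ell_v(D)).
\]
The remaining claims follow by integrating the flow conservation at each node $v$ up to time $\ell_v(D)$.

\smallskip
(iii) Let $U$ be a bounded Borel null set. We show that $\mu_e(U)=0$. At every node $v$, keep only the flow that enters, leaves or is admitted at a time in the bounded set $a_v^{-1}(U)$. This preserves flow conservation at all times. By~\eqref{eq:N}, the map $T_e$ sends the remaining inflow measure $m_e^+$ of an arc to its remaining outflow measure $m_e^-$, and both have mass $\mu_e(U)$.

No remaining flow enters $t$, because $U$ is a null set. By conservation of the total mass, no remaining flow is admitted either. Thus $\sum_em_e^+=\sum_em_e^-$ as measures on the time axis. Comparing first moments gives
\[
\sum_{e\in E}\int\bigl(T_e(\theta)-\theta\bigr)\diff m_e^+(\theta)=0 .
\]
Hence $\mu_e(U)=0$ for all arcs of positive transit time. The values $\mu_e(U)$ form a circulation and the other arcs contain no cycle, so all values vanish. Therefore $x_e$ is locally absolutely continuous, and by (ii) so is $y_v$.

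\smallskip
(iv) By (ii), almost everywhere $x_e'=f_e^+(\ell_u)\,\ell_u'=f_e^-(\ell_v)\,\ell_v'$. If $x_e'(D)>0$, then all four factors are positive, and in particular $\ell_u(D)>0$. For almost all such $D$, condition~\eqref{eq:N} holds at $\ell_u(D)$, so $a_v(T_e(\ell_u(D)))=a_u(\ell_u(D))=D$. This implies $T_e(\ell_u(D))\leq\ell_v(D)$, and (i) gives equality. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:curve}]
Let $e=uv$. On bounded intervals, $x_e'$ is at most a constant times $\ell_v'$ by (C2). It is also at most a constant times $\ell_u'$, by conservation at $u$, by (C2) for the arcs entering $u$, and by (C3). Every label maps $[0,\infty)$ continuously onto itself. Hence the equations in the lemma define non-decreasing, locally Lipschitz functions $F_e^+$, $F_e^-$ and $R_v$. Their derivatives form a flow over time by (C1), and $f_e^-\leq\nu_e$ by (C2).

We claim that for all $p$
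\begin{equation}\label{eq:queuecurve}
z_e(\ell_u(p))=\bigl[N_e(\ell_v(p))-N_e(A_e(\ell_u(p)))\bigr]^+ .
\end{equation}
Let $\xi:=A_e(\ell_u(p))$. For every $\bar p$ with $\ell_v(\bar p)=\xi$ we have $z_e(\ell_u(p))=x_e(p)-x_e(\bar p)$.
\begin{itemize}
\item If $e$ is loaded at $p$, choose $\bar p$ maximal. Then $\bar p<p$, and on $(\bar p,p]$ we have $\ell_v>\xi\geq A_e(\ell_u)$. By (C2), $x_e(p)-x_e(\bar p)=N_e(\ell_v(p))-N_e(\xi)$.
\item If $e$ is idle at $p$, choose $\bar p$ minimal. Then $\bar p>p$, and on $[p,\bar p)$ we have $\ell_v<\xi\leq A_e(\ell_u)$. By (C2), $x_e(p)=x_e(\bar p)$.
\item Otherwise choose $\bar p=p$.
\end{itemize}
This proves~\eqref{eq:queuecurve}, and in particular $z_e\geq0$. If $z_e(\ell_u(p))>0$, we are in the first case, and $N_e-F_e^-$ is constant on $[\xi,\ell_v(p)]$. So its right derivative vanishes at $\xi$, which gives~\eqref{eq:feasible}. The flow is therefore feasible.

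From~\eqref{eq:exit} and~\eqref{eq:queuecurve} we obtain $T_e(\ell_u(p))=\max\{\ell_v(p),A_e(\ell_u(p))\}$. Since exit times are monotone, every path that leaves a node $v$ at time $\ell_v(p)$ reaches $t$ no earlier than $\ell_t(p)$. Thus $a_v(\ell_v(p))\geq\ell_t(p)$.

Finally, let $p$ be a point at which the curve is differentiable. An arc $e=uv$ with $x_e'(p)>0$ is not idle, so $T_e(\ell_u(p))=\ell_v(p)$. These arcs contain no cycle, as it would consist of arcs of transit time zero. By flow conservation each of them starts a path of such arcs to $t$. Hence
\[
a_u(\ell_u(p))=\ell_t(p)=a_v(T_e(\ell_u(p))).
\]
Since $\ell_u$ maps the measure $\mathrm{d}x_e$ to $\mathrm{d}F_e^+$, this proves~\eqref{eq:N}. It also proves the last claim, because a node with $y_u'(p)>0$ has an outgoing arc with $x_e'(p)>0$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:FF}]
Start with $p=0$, $d=0$ and $w=0$, and call an arc $e=uv$ \emph{tight} if $d_v-d_u=\tau_e$. In each round, first augment $w$ as far as possible along residual $s$-$t$-paths of tight arcs. Let $X$ be the set of nodes that can no longer be reached from $s$ by such paths, so that $t\in X$. Then raise $p$ and all $d_v$ with $v\in X$ at unit rate until another arc becomes tight, or forever if this never happens.

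Tight arcs entering $X$ are saturated and tight arcs leaving $X$ are empty, so (ii) is preserved. While the potentials rise, no arc between $X$ and its complement is tight. Such an arc is saturated if it contributes to $\cut(d)$, and empty otherwise. Hence the derivative of $\cut(d(p))$ is the net flow into $X$, which is $|w|$.

A round without augmentation makes $X$ smaller than in the previous round. An augmentation occurs only if $p$ is the signed length of one of the finitely many simple $s$-$t$-paths in the underlying undirected graph, and $p$ increases in every round. So there are finitely many rounds. \qed
\end{proof}

\end{document}
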